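# Testing Orthogonal Shapes with a Given Number of Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *test set* for a model is a finite set of points such that any object of a given class that agrees with the model on these points is close to it in volume. Romanik and Salzberg showed that the class of 3-D orthogonal shapes with exactly $n$ faces is not testable when $n\ge 26$. We determine how far this can be improved. In every dimension $d\ge3$ the class is testable if and only if $n\le 2d+5$, so in 3-D testing first fails at 12 faces.

The failure requires coplanar faces. A model with no two coplanar faces can always be tested against all orthogonal shapes with the same number of faces, but linearly many points do not suffice. For such models and arbitrarily small error bounds, the worst-case number of test points is $\Theta(n^2)$ in 3-D and $\Theta(n^d)$ in every fixed dimension $d\ge4$. The quadratic lower bound holds for a topological ball with $O(n)$ vertices.

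**Keywords:** Testing, probing, orthogonal polyhedra, lower bounds

## 1 Introduction

A machine that inspects a part by sampling finitely many points must be told something about the part in advance, since otherwise a defect can hide between the samples. One natural promise is that the part has the same number of faces as its design. We would like to know when this promise makes inspection possible, and how many samples it then takes.

Verification by *point probes*, which report whether a chosen point lies in an object, was studied by Romanik and Smith [RS90] and is surveyed in [Rom95]. Arkin et al. [ABM+97] verify a non-degenerate simple polygon with $n$ sides using $5n$ points. For orthogonal shapes with $n$ vertices, Romanik and Salzberg [RS95] give algorithms that use $3n$ points in 2-D and $8n$ points in 3-D. In the plane it makes no difference whether sides or vertices are counted. In 3-D it does: they exhibit a shape with 26 faces that has no finite test set among shapes with 26 faces. The impostor merges five coplanar faces and spends the four it has saved on a long protrusion. We know of no later improvement of this example, and of no superlinear lower bound for those shapes that can be tested.

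Test sets are the geometric counterpart of the teaching sets of Goldman and Kearns [GK91]. The usual way to bound either from below is to find many disjoint changes to the model, each of which stays in the class. Our quantitative lower bounds also take this route. The work lies in building models that admit far more such changes than they have faces.

In this paper we prove three tight results for orthogonal shapes with $n$ faces. A model is in *general position* if no two of its faces are coplanar.

- For $d\ge3$, the class is testable exactly when $n\le2d+5$. Thus 26 can be replaced by 12 and by nothing smaller (Theorem 2). Our example uses the merge-and-protrude idea of [RS95].
- In 3-D, models in general position need $\Theta(n^2)$ points in the worst case (Theorem 3).
- For fixed $d\ge4$, models in general position need $\Theta(n^d)$ points in the worst case (Theorem 4). Up to a constant factor, this is the cost of probing every cell cut out by the hyperplanes of the faces.

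## 2 Testability

An *object* is a nonempty finite union of closed, bounded, full-dimensional axis-parallel boxes in $E^d$. A *grid* for an object $P$ is a finite set of hyperplanes perpendicular to the axes such that $P$ is a union of the closed cells they define. These cells are *solid*. The others, including all unbounded cells, are *empty*.

Two cells are *adjacent* if they share a $(d-1)$-dimensional side, and we call such a side a *tile*. Two coplanar tiles are adjacent if they share a $(d-2)$-dimensional side. The word *connected* always refers to these adjacencies. A *boundary tile* separates a solid cell from an empty one, and it *points* toward the empty one.

**Definition.** A *face* of $P$ is a maximal connected set of coplanar boundary tiles that point the same way.

As a point set, a face does not depend on the grid. It may have holes, but as in [RS95] it does not continue through an edge or a vertex. Let $f(P)$ be the number of faces and $h(P)$ the number of hyperplanes that contain them. These hyperplanes form the *own grid* of $P$. General position means $h(P)=f(P)$. If $P$ is connected, then passing to $P\times[0,1]$ increases both $f$ and $h$ by two.

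Let $F_n^d$ be the class of objects in $E^d$ with exactly $n$ faces. An object $Q$ is *consistent* with $P$ on a set $T$ if $Q\cap T=P\cap T$. Its *error* is the volume of $P\triangle Q$.

**Definition.** A finite set $T$ is a *test set* for $P\in F_n^d$ with error bound $\epsilon>0$ if every $Q\in F_n^d$ consistent with $P$ on $T$ has error at most $\epsilon$. Let $\tau(P,\epsilon)$ be the least size of such a set, or $\infty$ if there is none, and let $\tau(P)=\sup_\epsilon\tau(P,\epsilon)$. The class is *testable* if, for each $\epsilon$, the numbers $\tau(P,\epsilon)$ have a finite bound independent of $P$.

We write $m_d(n)$ for the largest $\tau(P)$ over all $P\in F_n^d$ in general position. Only the model is restricted here, and the unknown object may be any member of $F_n^d$. Test points may lie anywhere, including on the boundary of the model.

Two elementary observations, both of a kind used in [RS95], will be needed throughout.

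**Lemma 1.** Suppose an axis-parallel segment starts in $Q$ and ends outside $Q$. Then it meets a face of $Q$ that points in the direction of travel.

**Proof.** The last point of $Q$ on the segment lies on the forward side of a solid cell. The cell across that side contains the next points of the segment, so it is empty. Lemma 1 □

Call an axis-parallel unit cube $B$ *free* for $P$ if its interior misses $P$ and $f(P\cup B)=f(P)$.

**Lemma 2.** If $P$ has $N$ pairwise disjoint free cubes, then $\tau(P,\epsilon)\ge N$ for every $\epsilon<1$.

**Proof.** A set of fewer than $N$ points misses one of the cubes, say $B$. Then $P\cup B$ is in the class, is consistent with $P$, and has error 1. Lemma 2 □

## 3 Shapes with Few Coplanar Faces

We begin by showing that a single pair of coplanar faces never prevents testing.

**Theorem 1.** If $P\in F_n^d$ and $h(P)\ge n-1$, then $\tau(P)\le(6n/d)^d$.

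**Proof.** Let $X_i$ be the set of numbers $c$ such that $P$ has a face in the hyperplane $x_i=c$. Choose $\alpha>0$ so that distinct members of each $X_i$ are more than $6\alpha$ apart. Put

$$G_i=\{c+j\alpha: c\in X_i,\ j=\pm1,\pm2,\pm3\},\qquad T=G_1\times\dots\times G_d .$$

Since $\sum|X_i|\le n$, we have $|T|\le(6n/d)^d$.

Let $Q\in F_n^d$ be consistent with $P$ on $T$. For $c\in X_i$, call $[c-\alpha,c+\alpha]$ a *window* on axis $i$. A boundary tile of the own grid of $P$ in $x_i=c$ is straddled by two test points that differ only in their $i$th coordinates, which are $c\pm\alpha$. By Lemma 1, $Q$ has a face perpendicular to axis $i$ with coordinate in this window.

**Claim 1a.** If $Q$ has a face in $x_i=s$, then $s$ is within $2\alpha$ of $X_i$.

**Proof.** Suppose this fails for a face in $x_1=s$. There are at least $n-1$ windows, so the other faces of $Q$ lie in the windows, exactly one in each.

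Take a tile of the exceptional face in the own grid of $Q$. On each axis $i\ge2$ it extends from the window of some $c\in X_i$ to the next window, so $c+2\alpha$ is strictly inside its extent. Hence some line $\ell$ parallel to axis 1 passes through the relative interior of the tile and has its other coordinates in $G_2,\dots,G_d$.

Remove from the real line the open intervals $(c-2\alpha,c+2\alpha)$ for $c\in X_1$, and let $J$ be the remaining interval that contains $s$. As $x_1$ runs through $J$ along $\ell$, membership in $P$ is constant, while membership in $Q$ changes exactly once. But $P$ and $Q$ agree at both ends of $J$: a finite end gives a test point, and an infinite end eventually leaves both objects. This is a contradiction. Claim 1a □

Now remove from each cell of the own grid of $P$ the points within $2\alpha$ of a grid hyperplane. By the claim, what remains of the cell lies wholly inside or wholly outside $Q$. If it is bounded it contains a test point, and if it is unbounded it lies outside both objects. In either case $P$ and $Q$ agree on it.

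Thus $P\triangle Q$ lies in at most $n$ slabs of width $4\alpha$. By the claim it also lies in the bounding box of $P$ enlarged by $2\alpha$. For small enough $\alpha$, depending only on $P$ and $\epsilon$, its volume is at most $\epsilon$. Theorem 1 □

## 4 The Smallest Untestable Shapes

Two pairs of coplanar faces can prevent testing. In fact, an untestable shape exists as soon as $n$ is large enough for the hypothesis of Theorem 1 to fail.

**Theorem 2.** Let $d\ge3$. Then $F_n^d$ is testable if and only if $n\le2d+5$. For each $n\ge2d+6$ there is a topological ball $P\in F_n^d$ with $h(P)=n-2$ that has no finite test set for any error bound.

**Proof.** We first construct the examples for $d=3$. Let $w\in\{3,4\}$ and $s\ge0$, and let $P$ be the union of

- the base $[0,w]\times[0,2]\times[0,1]$,
- the two posts $[0,1]\times[0,1]\times[1,2]$ and $[2,3]\times[0,1]\times[1,2]$, and
- the steps $[0,2^{-j}]\times[0,2]\times[-j,0]$ for $1\le j\le s$.

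For $w=3$ and $s=0$ there are four faces perpendicular to each axis. Taking $w=4$ adds one face, and each step adds two, so every $n\ge12$ occurs. The only coplanar pairs are the tops of the posts, in $z=2$, and their backs, in $y=1$.

Given a finite set $T$, choose $\delta>0$ so that no point of $T$ has $2<z\le2+2\delta$. Form $Q$ by extending both posts to height $2+\delta$ and adding the lid

$$[0,3]\times[-L,1]\times[2+\delta,2+2\delta],\qquad L>0.$$

The two post tops disappear, and the back of the lid joins the two post backs into one face. This saves three faces. The sides of the lid continue the outer sides of the posts. Its top, its connected underside and its end in $y=-L$ are three new faces. Hence $f(Q)=n$.

The object $Q$ is consistent with $P$ on $T$, and its error exceeds $3L\delta$, which is as large as we please. For $d>3$, choose $\delta$ in the same way and multiply both objects by $[0,1]^{d-3}$. This adds $2(d-3)$ faces to each.

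The other direction follows from Theorem 1 and the next claim.

**Claim 2a.** If $d\ge3$ and $f(P)\le2d+5$, then $h(P)\ge f(P)-1$.

**Proof.** Suppose $h(P)\le f(P)-2$. Each face belongs to a single connected component of $P$, and each component has at least $2d$ faces. Since $4d>2d+5$, the object is connected. It is not a box, since a box has $h=f$.

If only two hyperplanes of the own grid are perpendicular to some axis, then the object is a prism along that axis. Replacing it by its cross-section lowers the dimension by one and lowers both $f$ and $h$ by two. Repeating this, we reach a connected object in some dimension $b\ge2$ that has at least three hyperplanes on every axis. For this object

$$3b\le h\le f-2\le2b+3,$$

so $b$ is 2 or 3.

Suppose $b=2$. At every point, equally many horizontal and vertical faces end, so $f$ is even. Thus $f=8$ and $h=6$. But then the object is a connected set of cells of a $2\times2$ array, and such a set has at most six faces.

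Suppose $b=3$. Then $f=11$ and $h=9$, so the object is a set of cells of a $2\times2\times2$ array. Some axis has exactly three faces, one in each of its planes. Let $Y$ and $Z$ be the two layers along this axis, viewed as subsets of a $2\times2$ array. Each is a single face, so each is nonempty and connected. The middle plane also has a single face, so we may assume $Z\subset Y$, with $Y\setminus Z$ nonempty and connected. Up to symmetry, the sizes of $Y$ and $Z$ now determine the configuration:

| Cells in $Y$ | 2 | 3 | 3 | 4 | 4 | 4 |
|---|---|---|---|---|---|---|
| Cells in $Z$ | 1 | 1 | 2 | 1 | 2 | 3 |
| Faces | 8 | 10 | 9 | 9 | 8 | 9 |

None has 11 faces. Claim 2a □ Theorem 2 □

The same construction gives us a way to adjust face counts. With $w=3$ and at most one post, it yields objects in general position with $6+2s$ or $9+2s$ faces. Taking products, $E^d$ contains an object in general position with any number $r\ge2d+2$ of faces. To *pad* a model, we add such an object, translated far along the main diagonal. This adds $r$ faces and preserves general position and any given finite family of free cubes.

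## 5 Three-Dimensional Shapes in General Position

For a model in general position, $2n$ points locate the planes of all faces of the unknown object. They do not determine how far each face extends within its plane, and this turns out to be the expensive part.

**Theorem 3.** Every $P\in F_n^3$ in general position has $\tau(P)\le48n^2$. For each $k\ge2$ there is a topological ball in general position, with $10k+10$ faces and $16k+16$ vertices, that needs at least $(k-1)^2$ test points for every $\epsilon<1$. Consequently $m_3(n)=\Theta(n^2)$.

**Proof.** For the lower bound let $L=4k$. Form a C-shaped clamp from the following lower jaw, upper jaw and back:

$$[-L-1,L]\times[-L,L]\times[-L,0],$$
$$[-L-1,L+1]\times[-L,L]\times[1,L],$$
$$[-L-1,-L]\times[-L,L]\times[0,1].$$

The clamp has 16 vertices and ten faces, in ten different planes. For $1\le j\le k$, cut one slot in each jaw by removing the unit cells of

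$$[-j,2k+j]\times[2j-1,2j]\times[-j,0]\quad\text{and}\quad[2j-1,2j]\times[-j,2k+j]\times[1,1+j].$$

Each slot adds eight vertices and five faces, all in new planes. No slot passes through its jaw, so the resulting object $P$ is a ball.

**Claim 3a.** For $1\le i,j<k$, the cube $B_{ij}=[2i,2i+1]\times[2j,2j+1]\times[0,1]$ is free for $P$.

**Proof.** The cube stands on the rib between lower slots $j$ and $j+1$, and it has exactly the width of that rib. Its sides in $y=2j$ and $y=2j+1$ therefore continue walls of those slots and point the same way as those walls. Likewise its sides in $x=2i$ and $x=2i+1$ continue walls of upper slots $i$ and $i+1$.

The cube also covers one tile of the face in $z=0$ and one of the face in $z=1$. In each case this cuts the surface of a rib into two pieces. Each piece is still joined to the rest of the face at one end of the rib. So every plane still has exactly one face. Claim 3a □

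The cubes are pairwise disjoint, so Lemma 2 gives the bound $(k-1)^2$. Padding gives $m_3(n)=\Omega(n^2)$ for all large $n$.

For the upper bound we will probe along the outline of every face, so we must first show that the outlines are simple. Work in the own grid of the model. A face has a *convex corner* at a grid point $p$ for each of its tiles at $p$ whose two coplanar neighbors at $p$ are outside the face. It has a *reflex corner* at $p$ if it contains exactly three of the four tiles of its plane at $p$. We use an elementary angle count. Related counts for the edges of orthogonal polyhedra appear in [BDD+11].

**Claim 3b.** The faces of any object in $F_n^3$ have at most $12n$ corners in total.

**Proof.** Let there be $c$ convex and $r$ reflex corners. Shrinking a face slightly gives a connected polygon, possibly with holes, with the same numbers of corners. Its outer boundary has four more convex than reflex corners, and each hole has four fewer. Hence $c-r\le4n$.

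Consider a reflex corner. Place it at the origin, with its face in $z=0$ and the missing tile in the quadrant $x,y>0$. In the other three quadrants, the three lower cells have one state (solid or empty) and the three upper cells have the opposite state. In the fourth quadrant, some cell $\sigma$ must differ from the other three cells on its level.

The side of $\sigma$ in $x=0$ is a boundary tile. Its neighbor at the origin on the same level is not a boundary tile. Its neighbor on the other level cannot be a boundary tile pointing the same way, because the cells on the $x<0$ sides of the two tiles have opposite states. So this side of $\sigma$ gives a convex corner at the origin, and so does its side in $y=0$.

There is no second reflex corner at the origin, since each of the planes $x=0$ and $y=0$ has at most two boundary tiles there. Thus $c\ge2r$. It follows that $r\le4n$ and $c\le8n$. Claim 3b □

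Now let $P\in F_n^3$ be in general position. A *rim segment* of a face is a common side of a tile in the face and a coplanar tile outside it. The rim of a face consists of straight pieces running from corner to corner, as many as there are corners. Each piece has at most $n-1$ segments.

Let $\alpha$ be less than half the least distance between parallel grid planes. Choose the following test points:

1. for each face, the two points at distance $\alpha$ on either side of the center of one of its tiles;
2. the center of each bounded cell that contains a rim segment.

Each segment lies in four cells, so there are at most $2n+4\cdot12n(n-1)\le48n^2$ points.

Let $Q\in F_n^3$ be consistent with $P$ on these points. By Lemma 1 it has a face within $\alpha$ of each of the $n$ planes of $P$, and therefore no other faces. Thus $Q$ is in general position, and its own grid is that of $P$ with each plane moved by at most $\alpha$. We identify corresponding cells and tiles of the two grids. The center of a bounded cell of $P$'s grid is interior to the corresponding cell of $Q$'s grid. So every cell that contains a rim segment of $P$ has the same state in both objects.

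**Claim 3c.** Every cell has the same state in $P$ and $Q$.

**Proof.** Let $\phi$ and $\phi'$ be the faces of $P$ and $Q$ in corresponding planes. By general position, each consists of all the boundary tiles of its object in that plane. At every rim segment of $\phi$, the inner tile therefore belongs to $\phi'$ and the outer tile does not. So $\phi'$ meets $\phi$, and no walk in $\phi'$ leaves $\phi$. Since $\phi'$ is connected, $\phi'\subseteq\phi$.

Thus every boundary tile of $Q$ is one of $P$. It follows that $Q$ has constant state on each connected component of the solid cells of $P$, and on each connected component of the empty cells. Such a component borders some face of $P$. It then contains all cells along that side of the face, including one at a rim segment. The two objects agree on this cell, and hence on the component. Claim 3c □

Therefore $P\triangle Q$ lies in $n$ slabs of width $2\alpha$ inside the bounding box of $P$ enlarged by $\alpha$. For small $\alpha$ the error is at most $\epsilon$. Theorem 3 □

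## 6 Higher Dimensional Objects

The linear bound in the plane and the quadratic bound in 3-D suggest that $O(n^{d-1})$ points might always suffice. This is false from dimension four on. There, $O(k)$ connected faces can carry a pattern that repeats $k$ times along every axis, with a free cube in each repetition.

**Theorem 4.** For every fixed $d\ge4$, $m_d(n)=\Theta(n^d)$.

**Proof.** The upper bound is Theorem 1. By Lemma 2 and padding, it suffices to construct, for each $k\ge2$, an object in general position with $O(k)$ faces and at least $(k-1)^d$ disjoint free cubes.

Let $a=\lfloor d/2\rfloor\ge2$. All coordinates below are integers, and we treat objects as sets of unit cells. Put

$$I=\bigcup_{j=1}^k[2j-1,2j],\qquad S=I^a\subset E^a.$$

Thus $S$ is an array of $k^a$ separate cubes. We first express it as an intersection of $a$ combs. In the plane let

$$C=\bigcup_{l=1}^{2k-1}[l,l+1]\times[-4k,\eta_l],$$

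where $\eta_l=2k+l$ for odd $l$ and $\eta_l=-l$ for even $l$. For $1\le i\le a$, with the index $i+1$ taken cyclically, let

$$A_i=\{x\in E^a:(x_i,x_{i+1})\in C,\ \ |x_j|\le4k+i\text{ for }j\ne i,i+1\}.$$

Call a cell or tile of $A_i$ *private* if it misses every other $A_j$.

**Claim 4a.** Each $A_i$ is connected and has $4k+2a-4$ faces. No two among all the faces of $A_1,\dots,A_a$ are coplanar, and $\bigcap_iA_i=S$. Each $A_i$ has a private cell, and each of its faces has a private tile.

**Proof.** The comb $C$ is connected and has $4k$ sides, which gives the first statement. Consider the faces perpendicular to axis $j$. Those of $A_j$ have coordinates $1,\dots,2k$. Those of $A_{j-1}$ have coordinates $-4k$ and the $\eta_l$. Those of any other $A_i$ have coordinates $\pm(4k+i)$. All these numbers are distinct.

A cell of the intersection lies in $[1,2k]^a$. Only the odd columns of $C$ reach positive height, so the cell lies in $S$. Conversely, $S$ lies in each $A_i$.

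Finally, $A_j$ lies in the slab $1\le x_j\le2k$. Every side of $C$ contains a unit segment whose second coordinate avoids $[1,2k]$, and $C$ contains the cell $[1,2]\times[-1,0]$. Taking the remaining free coordinates in $[-1,0]$ gives the private tiles and the private cell. Claim 4a □

Let $R=4k+a$, so that every $A_i$ lies in $[-R,R]^a$, and let $M=R+k+1$. Define

$$W=[-M,M]^a,\qquad H_i=\{y\in[-M,M+2]^a:M\le y_i\le M+1\}.$$

In $E^{2a}$, with coordinates $(x,y)$, put

$$K=(S\times W)\cup\bigcup_{i=1}^a(A_i\times H_i).$$

Let $K'$ be the image of $K$ under the exchange of $x$ and $y$, and let $P=K\cup K'$. Inside $W\times W$ the object $P$ is the periodic pattern

$$(S\times W)\cup(W\times S).\tag{1}$$

The parts outside $W\times W$ serve to join the coplanar pieces of its boundary.

The object $K$ is connected, because each $A_i\times H_i$ is connected and is adjacent to $\sigma\times W$ for every cell $\sigma$ of $S$. Since $K$ and $K'$ overlap, $P$ is connected too.

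**Claim 4b.** $P$ is in general position and has $8ak+4a^2$ faces.

**Proof.** Call an index $i$ *active* at a cell $y$ if $y\in H_i$. The cross-section of $K$ at $y$ is $S$ if $y\in W$. Otherwise it is the union of the $A_i$ with $i$ active.

The boundary of $K$ lies in the hyperplanes of the faces of the $A_i$ and in the hyperplanes $y_i=-M,\,M,\,M+1,\,M+2$. There are $4ak+2a^2$ of these. They differ from the corresponding hyperplanes for $K'$, because $M>R$. By symmetry, it suffices to show that each of them carries exactly one face of $P$. The object $K'$ does not reach the hyperplanes in the first two cases below.

*Case 1: $y_i=-M$ or $y_i=M+2$.* All boundary tiles here point outward. For each $j\ne i$, the piece $A_j\times H_j$ contributes a nonempty connected set of tiles, and any two of these sets overlap. On $y_i=-M$ there are also tiles from $S\times W$. Each of these is joined to the former sets by increasing a coordinate $y_j$ with $j\ne i$.

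*Case 2: $y_i=M$ or $y_i=M+1$.* Write a tile as $(x,y')$, where $x$ is a cell of $E^a$ and $y'$ is a cell of $[-M,M+2]^{a-1}$ giving the other $y$ coordinates. On $y_i=M+1$, it is a boundary tile exactly when

$$x\in A_i,\quad\text{and}\quad x\notin A_j\text{ for every active }j\ne i.$$

On $y_i=M$ we need in addition that $(x,y')\notin S\times[-M,M]^{a-1}$. All these tiles point away from the layer $M\le y_i\le M+1$.

From any such tile we walk through boundary tiles as follows. First move each active coordinate of $y'$ up to $[M+1,M+2]$. If we are on $y_i=M$ and $y'$ lies in $[-M,M]^{a-1}$, then $x\notin S$, so $x\notin A_j$ for some $j\ne i$. In that event increase $y_j$ all the way to $[M+1,M+2]$.

Now the only condition on $x$ is $x\in A_i$, so we can move $x$ to a fixed private cell of $A_i$. At that cell every $y'$ gives a boundary tile. Hence all the tiles are connected.

*Case 3: the hyperplane of a face $\phi$ of $A_i$.* Write a tile as $(\theta,y)$, where $\theta$ is a tile in $E^a$ and $y$ is a cell. By Claim 4a, no other $A_j$ changes state across $\theta$. The boundary tiles of $P$ therefore all point as $\phi$ does, and they are of two kinds:

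1. $\theta\in\phi$ is a side of a cell of $S$, and $y\in W\setminus S$;
2. $\theta\in\phi$ and $y\in H_i$, and $\theta$ lies in no $A_j$ with $j\ne i$ active.

The cells $y\in S$ are excluded from the first kind because $K'$ covers those tiles.

The set $W\setminus S$ is connected, since it arises from a box of dimension at least two by removing pairwise disjoint closed boxes from its interior. So from a tile of the first kind we can keep $\theta$ fixed, move $y$ through $W\setminus S$, and step into $H_i$ with no other index active. This reaches a tile of the second kind.

From a tile of the second kind, move each active coordinate other than $y_i$ up to $[M+1,M+2]$. Then move $\theta$ within $\phi$ to a fixed private tile. At that tile every $y\in H_i$ gives a boundary tile. Again there is exactly one face. Claim 4b □

A *gap* is a cell $[2j,2j+1]\times\rho$ of $E^a$, where $1\le j<k$ and $\rho$ is a cell of $I^{a-1}$. It lies between two cells of $S$ along the first axis. There are $(k-1)k^{a-1}$ gaps, and they are pairwise disjoint.

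**Claim 4c.** If $g$ and $g'$ are gaps and $B=g\times g'$, then $P\cup B$ has one face in each face hyperplane of $P$, pointing the same way as before, and no other faces.

**Proof.** By (1), $B$ is empty in $P$. Its neighbors along the $x_1$ and $y_1$ axes are solid, and its other neighbors are empty. Adding $B$ changes exactly one tile in each hyperplane that bounds $B$. By symmetry we need only consider the $x$ axes. Let $\sigma$ be a cell of $S$ adjacent to $g$.

A side of $B$ perpendicular to $x_i$, for $i\ge2$, becomes a boundary tile. It is adjacent to the corresponding side of $\sigma\times g'$, which is a boundary tile pointing the same way. So it extends an existing face.

A side of $B$ perpendicular to $x_1$ ceases to be a boundary tile. It is a tile $(\theta,g')$ of the first kind in Case 3. The only walks of Case 3 that could use it are those that move $y$ through $W\setminus S$ with this $\theta$ fixed. These can be routed through $W\setminus(S\cup g')$, which is connected because $S\cup g'$ is again a union of pairwise disjoint boxes in the interior of $W$. So the face stays connected. Claim 4c □

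This gives at least $(k-1)^{2a}$ disjoint free cubes and proves the theorem for even $d$.

For $d=2a+1$, call the last coordinate $z$. Let $U_j=[-R-j,R+j]^{2a}$ for $1\le j\le k$, and put

$$P^+=\bigl(P\times[0,2k+1]\bigr)\cup\bigcup_{j=1}^k\bigl(U_j\times[2j-1,2j]\bigr).$$

Each $U_j$ lies in the interior of $W\times W$, and its hyperplanes are new.

**Claim 4d.** $P^+$ is in general position and has $O(k)$ faces. For every $B$ as in Claim 4c and every $1\le j<k$, the cube $B\times[2j,2j+1]$ is free for $P^+$.

**Proof.** Let $V_j=[-R-j,R+j]^a\setminus S$, a connected set. By (1), $U_j\setminus P=V_j\times V_j$. The boundary tiles of $P^+$ lie in the following $O(k)$ hyperplanes, and within each hyperplane they point the same way.

- Each of $z=0$ and $z=2k+1$ carries a copy of $P$.
- Each of $z=2j-1$ and $z=2j$ carries a copy of $V_j\times V_j$.
- Each side hyperplane of $U_j$ carries the product of $V_j$ with a box.
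- The hyperplane of a face $\phi$ of $P$ carries the full layers $\phi\times[2j,2j+1]$ for $0\le j\le k$, and the partial layers $(\phi\setminus U_j)\times[2j-1,2j]$ for $1\le j\le k$.

The sets of the first three types are connected. In the fourth, every tile of a partial layer is adjacent to both neighboring full layers. The partial layers are nonempty, since the proof of Claim 4b shows that each face has a tile outside the interior of $W\times W$. So these sets are connected as well.

Now add $B\times[2j,2j+1]$. The faces in $z=2j$ and $z=2j+1$ each lose one tile. They stay connected, because a Cartesian product of two connected graphs, each with at least two vertices, has no cut vertex.

In the hyperplane of a face $\phi$ of $P$, one full layer is replaced by the corresponding face of $P\cup B$. This face is connected by Claim 4c and agrees with $\phi$ outside $U_1$, so the preceding argument still applies. No other face changes. Claim 4d □

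There are at least $(k-1)^{2a+1}$ such cubes, and they are pairwise disjoint. Theorem 4 □

## 7 Conclusion

For $d\ge3$, a promise about the number of faces makes all orthogonal shapes testable exactly up to $2d+5$ faces. Beyond that, general position of the model restores testability, at a worst-case cost of $\Theta(n^2)$ points in 3-D and $\Theta(n^d)$ points in each fixed higher dimension.

The impostors in Theorems 3 and 4 are themselves in general position and use exactly the hyperplanes of the model. The lower bounds therefore hold even if the inspector knows the hyperplanes of all faces in advance. They also hold in any larger class, such as that of all polyhedra with $n$ faces when faces may have holes.

Several questions remain. Each impostor for the clamp has a handle, and we do not know whether quadratically many points are needed when the unknown object is also promised to be a ball. It would be useful to characterize the testable models that have many coplanar faces. Finally, our results concern the face count and do not settle the question in [RS95] of a lower bound for 3-D shapes with a given number of vertices.
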